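# A SHORT PROOF OF ADAPTATION AND RETENTION UNDER GRADIENT FLOW

Claude

*Autonomous unpublished manuscript*

## Abstract

A gate trained only on fine-tuning (FT) data can learn to apply a correction to new inputs while leaving pre-training (PT) inputs almost untouched. The main theorem of *Theory of Adaptation and Retention* establishes this for regularized gradient flow on separated Gaussian populations. We give a short, self-contained proof of its complete statement, with the same assumptions, regularization interval, opening time, loss bounds, and convergence rate. The original proof controls the direction of the gradient by studying the input distribution reweighted by the gate. We replace that analysis with one tail bound, which holds for every gate vector and has an additive error small enough for the regularizer to absorb. The trajectory is then an average of vectors in a fixed convex set. Two scalar differential inequalities and a contraction argument finish the proof.

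## 1 Introduction

Fine-tuning (FT) can damage what a model learned in pre-training (PT), and the PT data needed to detect the damage are often missing. Zindari et al. (2026) address this by multiplying the learned correction by a sigmoid gate that starts nearly closed. Anonymous (2026, Theorem 3) proves that this design works in a Gaussian model with a fixed correction. Under gradient flow (GF) on the regularized FT loss, the gate opens on FT inputs, stays nearly closed on PT inputs, and converges exponentially fast.

The hard part is to keep the gate vector small, which requires the gradient to point roughly along the FT mean. The gradient is a weighted average of inputs whose weights depend on the gate. The original proof estimates this average through two Gaussian integrations by parts and a variance bound for the reweighted distribution. Its estimate worsens as the gate vector grows, so direction and size must then be controlled together. Does one need to understand the reweighted distribution at all?

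We show that it is enough to know that the gate-dependent weights lie in $[0,1]$. This gives a direction estimate on the whole parameter space and confines the trajectory to a slightly enlarged cone (Proposition 1). We then bound the sigmoid by exponentials inside a ball (Proposition 2) and deduce the full theorem (Theorem 1). Both propositions rest on one Gaussian calculation, a completion of the square (Lemma 1). No result of the earlier papers is assumed.

## 2 Background and Preliminaries

We work in the model of Anonymous (2026). Fix a matrix $\mathbf M\in\mathbb R^{d_y\times d_x}$ and a bias $B$. For a gate vector $\mathbf w\in\mathbb R^{d_x}$, write $s=\mathbf w^\top\mathbf x-B$ for the score, $\sigma(s)=1/(1+e^{-s})$ for the gate, and $q(\mathbf x)=\|\mathbf M\mathbf x\|^2$. Vector norms are Euclidean. The losses are

$$
\mathcal L_{\rm ft}(\mathbf w)=\tfrac12\mathbb E_{p_{\rm ft}}\big[(1-\sigma(s))^2q(\mathbf x)\big],\qquad
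\mathcal L_{\rm pt}(\mathbf w)=\tfrac12\mathbb E_{p_{\rm pt}}\big[\sigma(s)^2q(\mathbf x)\big],
$$

and training follows

$$
\dot{\mathbf w}=-\nabla\mathcal L_\lambda(\mathbf w),\qquad \mathbf w(0)=\mathbf w_0,\qquad
\mathcal L_\lambda(\mathbf w)=2\mathcal L_{\rm ft}(\mathbf w)+\tfrac\lambda2\|\mathbf w\|^2. \tag{1}
$$

**Assumptions.** Let $p_{\rm ft}=\mathcal N(\boldsymbol\mu_{\rm ft},\boldsymbol\Sigma_{\rm ft})$ and $p_{\rm pt}=\mathcal N(\mathbf 0,\boldsymbol\Sigma_{\rm pt})$, where $\boldsymbol\Sigma_{\rm pt}\preceq R\mathbf I$ and $R>0$. Either covariance may be singular. Put $\rho=\|\boldsymbol\mu_{\rm ft}\|$ and $m=\mathbb E_{p_{\rm ft}}[q(\mathbf x)]$. Throughout, we assume

$$
m>0,\qquad B\ge10,\qquad \rho^2\ge360B\max\{\|\boldsymbol\Sigma_{\rm ft}\|_{\rm op},R\},\qquad \|\mathbf w_0\|\le\frac1{20\rho}, \tag{2}
$$

and take $\lambda\in(\lambda_{\min},\lambda_{\max})$, where

$$
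\lambda_{\min}=\frac{\rho^2m(B+10)}{4B}\,e^{-39B/20},\qquad
\lambda_{\max}=\frac{\rho^2m}{8B}\,e^{-B-1/20-\sqrt{3B/10}}. \tag{3}
$$

This interval is nonempty. Since $\sqrt{3B/10}\le B/5$ and $Be^{-7B/10}$ decreases for $B\ge10$,

$$
\lambda_{\min}/\lambda_{\max}=2(B+10)\,e^{-19B/20+1/20+\sqrt{3B/10}}\le4Be^{-7B/10}\le40e^{-7}<1.
$$

**Normalization.** Replace $(\mathbf x,\mathbf w,\mathbf M,R,\lambda,t)$ by

$$
\big(\mathbf x/\rho,\ \ \rho\mathbf w,\ \ \rho\mathbf M/\sqrt m,\ \ R/\rho^2,\ \ \lambda/(\rho^2m),\ \ \rho^2mt\big).
$$

This preserves the scores, the flow (1), the assumptions, and the product $\lambda t$. It divides both losses and $R\|\mathbf M\|_{\rm F}^2$ by $m$. Except in the statement of Theorem 1, we therefore take $\rho=m=1$. Then $\mathbf u=\boldsymbol\mu_{\rm ft}$ is a unit vector and both covariances are at most $\mathbf I/(360B)$. Our error terms will be multiples of

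$$
\eta:=2e^{-5B/2},\qquad\text{which satisfies}\qquad \lambda>\tfrac14e^{-2B}\ge\tfrac18e^5\eta>18\eta. \tag{4}
$$

**The flow.** Because $m=1$, the formula $\mathbb E_q[\varphi]=\mathbb E_{p_{\rm ft}}[q\varphi]$ defines a probability law, and this law does not depend on $\mathbf w$. Set

$$
g(s)=2\sigma(s)(1-\sigma(s))^2=\frac{2e^s}{(1+e^s)^3},\qquad
G(\mathbf w)=\mathbb E_q[g(s)],\qquad \mathbf F(\mathbf w)=\mathbb E_q[g(s)\mathbf x].
$$

We have $0<g\le1$, and $g'=(1-3\sigma)g$ is bounded. Differentiating under the expectation gives

$$
\dot{\mathbf w}=\mathbf F(\mathbf w)-\lambda\mathbf w,\qquad
\nabla^2\mathcal L_\lambda(\mathbf w)=\lambda\mathbf I-\mathbb E_q[g'(s)\mathbf x\mathbf x^\top]. \tag{5}
$$

The Hessian is uniformly bounded, so the flow has a unique solution for all $t\ge0$.

## 3 A cone that contains the trajectory

We begin with the one property of the populations that the proof uses: weighting a Gaussian by $q$ barely changes its concentration.

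**Lemma 1 (Weighted Gaussian moments).** *Let $\mathbf x\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, $Y=\mathbf a^\top(\mathbf x-\boldsymbol\mu)$, and $v\ge\mathbf a^\top\boldsymbol\Sigma\mathbf a$. Then*

$$
\mathbb E[qe^Y]\le(2+v)e^{v/2}\,\mathbb E[q],\qquad \mathbb E[qY^2]\le3v\,\mathbb E[q].
$$

*If $\boldsymbol\mu=\mathbf 0$, the factor $2+v$ can be replaced by $1+v$.*

Appendix A.1 contains the proof. For the FT population, the lemma shows that whenever $v\ge\|\mathbf a\|^2/(360B)$,

$$
\mathbb E_q\big[e^{\mathbf a^\top(\mathbf x-\mathbf u)}\big]\le(2+v)e^{v/2}\le2e^v,\qquad
\mathbb E_q\big[(\mathbf a^\top(\mathbf x-\mathbf u))^2\big]\le3v. \tag{6}
$$

Thus, in any fixed direction, inputs that deviate from $\mathbf u$ by more than $1/6$ are very rare. A weight bounded by one cannot make their contribution large, which leads to our main observation.

**Proposition 1 (Global direction bound).** *For every $\mathbf w\in\mathbb R^{d_x}$,*

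$$
\|\mathbf F(\mathbf w)-G(\mathbf w)\mathbf u\|\le\tfrac16G(\mathbf w)+\eta. \tag{7}
$$

*Consequently, for all $t\ge0$, the trajectory lies in the closed convex set*

$$
\mathcal C=\big\{\mathbf z:\ \|\mathbf z\|\le\tfrac75\mathbf u^\top\mathbf z+1\big\}.
$$

Appendix A.2 contains the proof. The set $\mathcal C$ is a slight enlargement of a circular cone around the FT mean. Inside it, the gate vector can become long only by making progress along $\mathbf u$. We obtain this conclusion before knowing anything about the size of $\mathbf w(t)$.

## 4 From the cone to adaptation and retention

Progress along $\mathbf u$ first opens the gate and then saturates it, at which point regularization dominates. The next proposition quantifies both stages. Its claims concern a fixed vector and do not involve the flow.

**Proposition 2 (Estimates in a ball).** *Let $\|\mathbf w\|\le3B$ and $c=\mathbf u^\top\mathbf w$.*

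*(a) If $-1/20\le c\le3B/2$, then $G(\mathbf w)\ge2B\lambda_{\max}$.*

*(b) If $c\ge2B$, then $G(\mathbf w)\le2B\lambda_{\min}$.*

*(c) If $c\ge3B/2$, then $\mathcal L_{\rm ft}(\mathbf w)\le(1+\frac B{20})e^{-19B/20}$ and $\nabla^2\mathcal L_\lambda(\mathbf w)\succeq\frac\lambda2\mathbf I$.*

*(d) For every $c$, we have $\mathcal L_{\rm pt}(\mathbf w)\le\frac R2(1+\frac B{10})\|\mathbf M\|_{\rm F}^2\,e^{-39B/20}$.*

Appendix B.1 contains the proof. Part (b) and the cone keep the trajectory in the ball, where (d) gives retention. Part (a) drives it into the region covered by (c), which gives adaptation and convergence. This yields the complete form of Theorem 3 of Anonymous (2026, Appendix C.3), stated here in the original units.

**Theorem 1 (Adaptation and retention).** *Assume (2) for the Gaussian populations of Section 2. The endpoints in (3) satisfy $0<\lambda_{\min}<\lambda_{\max}$. For each $\lambda\in(\lambda_{\min},\lambda_{\max})$, the flow (1) is defined for all $t\ge0$, and*

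$$
T:=\inf\Big\{t\ge0:\ \boldsymbol\mu_{\rm ft}^\top\mathbf w(t)-B\ge\frac B2\Big\}\le\frac{1+\frac1{30B}}{\lambda_{\max}-\lambda}.
$$

*The two losses obey*

$$
\sup_{t\ge T}\mathcal L_{\rm ft}(\mathbf w(t))\le\Big(1+\frac B{10}\Big)m\,e^{-19B/20},\qquad
\sup_{t\ge0}\mathcal L_{\rm pt}(\mathbf w(t))\le\frac R2\Big(1+\frac B{10}\Big)\|\mathbf M\|_{\rm F}^2\,e^{-39B/20}.
$$

*There is a stationary point $\mathbf w_\infty$ such that*

$$
\|\mathbf w(t)-\mathbf w_\infty\|\le\frac{6B}\rho\,e^{-\lambda(t-T)/2}\qquad\text{for all }t\ge T.
$$

*Finally, suppose $\mathbf w_0\sim\mathcal N(\mathbf 0,\frac{\omega^2}{d_x}\mathbf I)$, where $\delta\in(0,1)$, $\omega>0$, and $\omega\sqrt{2+\frac4{d_x}\log\frac1\delta}\le\frac1{20\rho}$. Then the condition on $\mathbf w_0$ in (2), and with it every conclusion above, holds with probability at least $1-\delta$.*

Appendix B.2 contains the proof.

**Remark 1.** Gaussianity of the FT population enters only through (6). The theorem therefore also holds for any FT distribution with $0<m<\infty$ that satisfies (6) after normalization, with the other assumptions unchanged.

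## 5 Related Work

Zindari et al. (2026) introduce the gated correction and evaluate it on language models. Anonymous (2026) states Theorem 1 and gives the only earlier proof we know of. Our contribution is a simpler argument, and the opening of Appendix A lists what the two proofs share.

Yehudai & Shamir (2020) study gradient methods for a single neuron, and Vardi et al. (2021) examine the effect of a bias term. Their targets are produced by a teacher neuron. Here the gate has the constant target one, so its limit is set by a balance between saturation and regularization.

The tools we use are classical. Comparing the norm of a weight vector with its progress in a separating direction goes back to the perceptron analysis of Novikoff (1962). Bounding a weighted mean by a threshold plus an expected excess is the device behind the conditional value-at-risk formula of Rockafellar & Uryasev (2000), and we bound the excess by the exponential method of Chernoff (1952). Comparing a trajectory with its own time shift is standard for monotone flows (Brézis, 1973). We prove each inequality where it is needed.

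## AI Use Statement

The proofs and text of this paper were produced by an AI system. The proofs have not been checked by a proof assistant.

# Appendix

## A Missing proofs from Section 3

**Relation to Anonymous (2026).** We keep that paper's outline: control the direction, confine the flow, open the gate, and use local strong convexity. We also take from it the thresholds $3B/2$, $2B$, and $3B$, the check that $\lambda_{\min}<\lambda_{\max}$, and the use of Gaussian tilting and variation of constants. Proposition 2 condenses its estimates, including its Jensen argument and its choice of the majorant $e^{-10s}$.

The new step is Proposition 1, which replaces its Sections C.3.1 and C.3.2. This removes Gaussian integration by parts, the decomposition of the gate-weighted law, and the lower bound on that law's variance. Since (7) holds everywhere, the exit-time analysis of a region with three boundaries also reduces to two separate scalar checks. In addition, we need neither its product-moment and norm-concentration lemmas nor its subsequence argument for the limit. The longer analysis does give a tighter bound on the angle between $\mathbf w_\infty$ and the FT mean, which is not part of the theorem.

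### A.1 Proof of Lemma 1

*Proof.* The bounds increase with $v$, so take $v=\mathbf a^\top\boldsymbol\Sigma\mathbf a$. With $\alpha=\|\mathbf M\boldsymbol\mu\|$ and $\beta=\|\mathbf M\boldsymbol\Sigma^{1/2}\|_{\rm F}$, we have

$$
\mathbb E[q]=\alpha^2+\beta^2,\qquad \|\mathbf M\boldsymbol\Sigma\mathbf a\|\le\beta\,\|\boldsymbol\Sigma^{1/2}\mathbf a\|=\beta\sqrt v.
$$

Write $\mathbf x=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\boldsymbol\xi$ with $\boldsymbol\xi$ standard Gaussian. Completing the square in the density of $\boldsymbol\xi$ gives, for every real $\theta$,

$$
\mathbb E[qe^{\theta Y}]=e^{\theta^2v/2}\,\mathbb E[q(\mathbf x+\theta\boldsymbol\Sigma\mathbf a)]
=e^{\theta^2v/2}\big(\beta^2+\|\mathbf M\boldsymbol\mu+\theta\mathbf M\boldsymbol\Sigma\mathbf a\|^2\big).
$$

At $\theta=1$, the last factor is at most $\beta^2+(\alpha+\beta\sqrt v)^2$. By Cauchy–Schwarz this is at most $(2+v)\mathbb E[q]$, and it equals $(1+v)\mathbb E[q]$ when $\alpha=0$. Differentiating the identity twice at $\theta=0$ gives $\mathbb E[qY^2]=v\,\mathbb E[q]+2\|\mathbf M\boldsymbol\Sigma\mathbf a\|^2\le3v\,\mathbb E[q]$. $\square$

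### A.2 Proof of Proposition 1

*Proof.* Fix a unit vector $\mathbf n$ and let $Y=\mathbf n^\top(\mathbf x-\mathbf u)$. Since $0\le g\le1$,

$$
g(s)\big(Y-\tfrac16\big)\le\max\big\{Y-\tfrac16,\,0\big\}\le e^{30B(Y-1/6)}.
$$

Take expectations and apply (6) with $\mathbf a=30B\mathbf n$ and $v=5B/2$:

$$
\mathbf n^\top(\mathbf F-G\mathbf u)-\tfrac16G\le e^{-5B}\cdot2e^{5B/2}=\eta.
$$

Maximizing over $\mathbf n$ proves (7). In particular, at every $\mathbf w$,

$$
\boxed{\ \mathbf u^\top\mathbf F\ge\tfrac56G-\eta,\qquad \|\mathbf F\|\le\tfrac76G+\eta.\ } \tag{8}
$$

By (8) and (4), $\|\mathbf F\|-\frac75\mathbf u^\top\mathbf F\le\frac{12}5\eta\le\lambda$. Hence $\mathbf F(\mathbf w)/\lambda\in\mathcal C$ for every $\mathbf w$. Also $\mathbf w_0\in\mathcal C$, because $\frac{12}5\|\mathbf w_0\|\le1$. Variation of constants in (5) gives

$$
\mathbf w(t)=e^{-\lambda t}\,\mathbf w_0+\int_0^t\lambda e^{-\lambda(t-\tau)}\,\frac{\mathbf F(\mathbf w(\tau))}\lambda\,d\tau.
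$$

The weights are nonnegative and have total mass one. Thus $\mathbf w(t)$ is an average of points of the closed convex set $\mathcal C$, so it belongs to $\mathcal C$. $\square$

## B Missing proofs from Section 4

### B.1 Proof of Proposition 2

*Proof.* Write $s=c-B+Y$ with $Y=\mathbf w^\top(\mathbf x-\mathbf u)$, and note that $\|\mathbf w\|^2/(360B)\le B/40$. Applying (6) with $\mathbf a=\mathbf w$ and with $\mathbf a=-2\mathbf w$ gives

$$
2\,\mathbb E_q|Y|\le2\sqrt{3B/40}=\sqrt{3B/10},\qquad
\mathbb E_q[e^{-2s}]\le\big(2+\tfrac B{10}\big)e^{-2(c-B)+B/20}. \tag{9}
$$

(a) From $1+e^s\le2\max\{1,e^s\}$ we get $g(s)\ge\frac14e^{\min\{s,-2s\}}$. In the given range of $c$, we have $\min\{s,-2s\}\ge-B-\frac1{20}-2|Y|$. Jensen's inequality and (9) yield

$$
G\ge\tfrac14e^{-B-1/20-\sqrt{3B/10}}=2B\lambda_{\max}.
$$

(b) Since $g(s)\le2e^{-2s}$, (9) gives

$$
G\le\big(4+\tfrac B5\big)e^{-39B/20}\le\big(5+\tfrac B2\big)e^{-39B/20}=2B\lambda_{\min}.
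$$

(c) The loss bound follows from $(1-\sigma(s))^2\le e^{-2s}$ and (9). For the Hessian, note that $g'=(1-3\sigma)g$ is at most one and is negative for $s\ge0$. Hence $g'(s)\le e^{-10s}$. Fix a unit vector $\mathbf n$ and put $\mathbf a_\pm=-10\mathbf w\pm\mathbf n$. Using $y^2\le e^y+e^{-y}$ and then $c-B\ge B/2$,

$$
g'(s)(\mathbf n^\top\mathbf x)^2\le\sum_\pm e^{-10s\pm\mathbf n^\top\mathbf x}\le e^{-5B+1}\sum_\pm e^{\mathbf a_\pm^\top(\mathbf x-\mathbf u)}.
$$

Here $\|\mathbf a_\pm\|^2/(360B)\le(30B+1)^2/(360B)\le\frac{5B}2+\frac15$. By (6) and (4),

$$
\mathbb E_q\big[g'(s)(\mathbf n^\top\mathbf x)^2\big]\le4e^{-5B/2+6/5}=2e^{6/5}\eta<8\eta<\lambda/2.
$$

Now (5) gives $\nabla^2\mathcal L_\lambda\succeq\frac\lambda2\mathbf I$.

(d) Use $\sigma(s)^2\le e^{2s}$ and the centered case of Lemma 1, with $\mathbf a=2\mathbf w$ and $v=B/10$:

$$
\mathcal L_{\rm pt}(\mathbf w)\le\tfrac12e^{-2B}\big(1+\tfrac B{10}\big)e^{B/20}\,\mathbb E_{p_{\rm pt}}[q].
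$$

Finally, $\mathbb E_{p_{\rm pt}}[q]=\operatorname{Tr}(\mathbf M\boldsymbol\Sigma_{\rm pt}\mathbf M^\top)\le R\|\mathbf M\|_{\rm F}^2$. $\square$

### B.2 Proof of Theorem 1

*Proof.* Section 2 showed that the interval is nonempty, that the flow exists for all time, and that we may take $\rho=m=1$. Write $c(t)=\mathbf u^\top\mathbf w(t)$.

#### B.2.1 Keep the flow in the ball

Initially $\|\mathbf w_0\|<3B$. Suppose that $\|\mathbf w(t)\|$ reaches $3B$, and consider the first time it does so. Proposition 1 gives $c\ge\frac57(3B-1)\ge2B$ at that time, so $G\le2B\lambda$ by Proposition 2(b). By (8) and (4),

$$
\frac d{dt}\|\mathbf w\|\le\|\mathbf F\|-3B\lambda\le\tfrac73B\lambda+\eta-3B\lambda<0.
$$

This is impossible at a first arrival from below. Hence $\|\mathbf w(t)\|<3B$ for all $t\ge0$, and Proposition 2(d) gives the PT bound.

#### B.2.2 Open the gate

Whenever $c(t)\in[-1/20,\,3B/2]$, Proposition 2(a) and (8) give

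$$
\dot c=\mathbf u^\top\mathbf F-\lambda c\ge\tfrac53B\lambda_{\max}-\eta-\tfrac32B\lambda\ge\tfrac32B(\lambda_{\max}-\lambda)>0,
$$

where we used $\eta\le B\lambda_{\max}/6$, a consequence of (4). Since $c(0)$ lies in this interval, $c$ increases until it reaches $3B/2$, at a time

$$
T\le\frac{\frac32B+\frac1{20}}{\frac32B(\lambda_{\max}-\lambda)}=\frac{1+\frac1{30B}}{\lambda_{\max}-\lambda}.
$$

It never falls below $3B/2$ afterward, because $\dot c>0$ at that level. For $t\ge T$, the flow therefore stays in the convex set

$$
\mathcal K=\{\mathbf w:\ \|\mathbf w\|\le3B,\ \mathbf u^\top\mathbf w\ge3B/2\},
$$

and Proposition 2(c) gives the FT bound.

#### B.2.3 Contract to the limit

Fix $\tau\ge0$ and let $\mathbf d(t)=\mathbf w(t+\tau)-\mathbf w(t)$ for $t\ge T$. The segment between these two points lies in $\mathcal K$, where $\nabla^2\mathcal L_\lambda\succeq\frac\lambda2\mathbf I$ by Proposition 2(c). Thus

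$$
\frac d{dt}\|\mathbf d\|^2=-2\,\mathbf d^\top\big(\nabla\mathcal L_\lambda(\mathbf w(t+\tau))-\nabla\mathcal L_\lambda(\mathbf w(t))\big)\le-\lambda\|\mathbf d\|^2.
$$

Since $\|\mathbf d(T)\|\le6B$, we obtain

$$
\|\mathbf w(t+\tau)-\mathbf w(t)\|\le6B\,e^{-\lambda(t-T)/2}.
$$

By the Cauchy criterion, $\mathbf w(t)$ has a limit $\mathbf w_\infty$, and letting $\tau\to\infty$ gives the stated rate. The velocity tends to $-\nabla\mathcal L_\lambda(\mathbf w_\infty)$, which must vanish because the trajectory is bounded.

#### B.2.4 Allow a random start

Write $\mathbf w_0=\omega\boldsymbol\xi/\sqrt{d_x}$ with $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$. Since $\mathbb E[e^{\|\boldsymbol\xi\|^2/4}]=2^{d_x/2}\le e^{d_x/2}$, Markov's inequality gives

$$
\mathbb P\big(\|\boldsymbol\xi\|^2>2d_x+4\log(1/\delta)\big)\le\delta.
$$

Outside this event, $\|\mathbf w_0\|\le\omega\sqrt{2+\frac4{d_x}\log\frac1\delta}$, so the initial condition in (2) holds. $\square$
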